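\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\AUC}{\mathrm{AUC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{\LARGE\bf A Sharp Bound on Improving Linear Classifiers\\ Under Infinite Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the sample from one class is fixed and the sample from the other grows, linear
classifiers trained with many different convex losses converge to a one-parameter
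family, identified by Glasserman and Li. We determine how much better any other linear
classifier can be. If both class distributions are log-concave, then for every linear
classifier the population version of the family has a member whose false positive and
false negative rates are both at most $e$ times as large. This holds in every dimension
and along the entire ROC curve. The constant $e$ is the smallest possible, and no strictly
convex loss achieves a smaller one, even if the loss, the class weights, and the threshold
are tuned to the distributions. The proof extends Gr\"unbaum's inequality to reweighted
distributions. It also gives guarantees for the AUC, for logistic regression with class
weights, and for a minority sample of fixed size. No constant works if an interval of
parameter values is omitted, or if log-concavity is relaxed to convexity of a negative
power of the density.
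\end{abstract}

\baselineskip16pt

\section{Introduction}

A lender screening for default, or a laboratory screening for a rare disease, cares about
two numbers: how often a harmless case is flagged and how often a harmful one is missed.
The scoring rule is seldom chosen by optimizing these rates. It is chosen by minimizing a
convex loss, usually on data in which one class vastly outnumbers the other. One would
like to know how much performance this substitution gives up.

Owen \cite{owen} found the limit of the slope in logistic regression as the majority sample
grows and the minority sample stays fixed. Glasserman and Li \cite{gl} did the same for a
large class of losses introduced by Eguchi and Copas \cite{eguchi}. Their limit depends on
the loss through a single exponent $\lambda\in[0,1)$, with logistic regression at
$\lambda=0$ and the AdaBoost loss at $\lambda=1/2$. On the basis of a robustness
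interpretation and experiments, they recommend a small exponent when specificity matters
most and a large one when sensitivity matters most. Their experiments compare members of
the family with one another and with an upsampling method. This leaves open how the family
compares with the best linear classifier for a given operating point.

For two Gaussian classes the answer is classical. The limits computed in \cite{gl} then have
the form that Anderson and Bahadur \cite{ab} obtained for admissible linear rules. Without
distributional assumptions, a convex loss can be nearly useless; see Ben-David et al.\
\cite{bendavid}. A regular distribution for the pooled features is not enough either.
Diakonikolas et al.\ \cite{dktz} show that with log-concave pooled features and arbitrary
labels, the minimizer of every convex margin loss can exceed the optimal error by a factor
logarithmic in that error.

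We answer the question when each class is log-concave. The two classes may have different
shapes, may be skewed, and may have bounded support. Our main result is a lower bound on
the error rates of all linear classifiers: for each $\lambda$ there is an explicit threshold
at which no linear classifier can reduce both error rates by more than a factor of $e$. By
varying $\lambda$, we deduce that every linear classifier is matched by a member of the
family to within a factor of $e$ in both rates. A two-dimensional example shows that this
last constant cannot be reduced, whether by the limiting family or by any other strictly
convex loss with any class weights. In this worst-case sense, a user who tunes $\lambda$
has nothing to gain from redesigning the loss or rebalancing the classes.

Our main tool extends the inequality of Gr\"unbaum \cite{grunbaum}, which says that a
half-space containing the mean of a log-concave distribution has probability at least $1/e$.
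We reweight the distribution by an increasing log-concave function of a linear score. Among
half-spaces containing the new mean, the one defined by that score then has the smallest
\emph{original} probability, up to a factor of $e$. For the indicator of a half-line, such a
statement follows at once from Gr\"unbaum's inequality, and Huang, Slomka, and Werner
\cite{hsw} prove a comparison of that kind for floating bodies. Exponential and logistic
weights require a different argument.

For exponential weights, the closest work compares half-space probabilities with Chernoff
bounds; see Brazitikos and Chasapis \cite{bc}, Pafis \cite{pafis}, and Giannopoulos and
Pafis \cite[Section 3]{gp}. In particular, Brazitikos and Pafis \cite[Theorem 2.2]{bp} show,
for certain product measures and certain points, that the half-space normal to the
exponential tilt has the same order of probability as the smallest one. Two-sided estimates
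of this type lead to comparisons with unspecified constants. We compare the two half-spaces
directly. Doing so gives the constant $e$, covers weights that are not exponential, and adapts
to empirical distributions. The last feature lets us treat a minority sample of fixed size $n$
in $d$ dimensions, at the cost of a larger factor in the false negative rate and a term of
order $(d\log n)/n$.

Section~\ref{s:setup} defines the limiting family. Section~\ref{s:main} states the lower bound
and its consequences, and Section~\ref{s:sharp} shows that the constant and the main
assumptions are needed. Section~\ref{s:sample} treats a fixed minority sample. The appendices
contain the proofs.

\section{Discriminant Functions and Their Limits}
\label{s:setup}

\subsection{Error Rates and Objectives}

Let $F_0$ and $F_1$ be the distributions on $\R^d$ of the features in the majority and
minority classes. Write $\E_i$ for expectation under $F_i$, $\mu_i$ for the mean, and
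$\psi_i(\theta)=\log\E_i[e^{\theta^\top X}]$ for the cumulant generating function.
We identify a \emph{linear classifier} with the set $H=\{x:\gamma^\top x\ge t\}$ that it assigns
to class 1. As in the construction of an ROC curve, we allow $t=\pm\infty$, so $H$ is a closed
half-space, the empty set, or $\R^d$. Its false positive and false negative rates are
\[
\FP(H)=F_0(H),\qquad \FN(H)=1-F_1(H).
\]
Its specificity is $1-\FP(H)$ and its sensitivity is $1-\FN(H)$.

Given class weights $\pi_1\in(0,1)$ and $\pi_0=1-\pi_1$, a score $\alpha+\beta^\top x$ is fitted
by minimizing
\begin{equation}\label{loss}
C(\alpha,\beta)=-\pi_1\E_1[U(\alpha+\beta^\top X)]+\pi_0\E_0[V(\alpha+\beta^\top X)],
\end{equation}
or its sample analog, with $U$ concave and $V$ strictly convex. In \cite{eguchi,gl} the
penalties satisfy $U'(u)=w(u)$ and $V'(u)=e^uw(u)$ for a positive \emph{weight function} $w$.
Convexity then asks that $w(u)$ be nonincreasing and $e^uw(u)$ increasing. Logistic
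regression has $w(u)=1/(1+e^u)$, and the exponential losses have $w(u)\propto e^{-\lambda u}$.

\subsection{The Limiting Family}

Suppose $w(u)$ behaves like $e^{-\lambda u}$, up to a subexponential factor, as $u\to-\infty$.
Under overlap, tail, and regularity conditions, Theorem 4.1 of \cite{gl} shows that the fitted
slope converges almost surely, as the majority sample grows, to the solution of
\begin{equation}\label{limit}
\nabla\psi_0((1-\lambda)\beta)=\nabla\psi_1(-\lambda\beta),
\end{equation}
with $F_1$ the empirical distribution of the minority sample. Our results concern the solution
of (\ref{limit}) and do not use that convergence theorem. In Sections~\ref{s:main}
and~\ref{s:sharp} we take $F_1$ to be the population distribution, as in Sections 5.3--5.4 of
\cite{gl}. In Section~\ref{s:sample} we return to the empirical distribution.

\begin{condition}[Log-concavity]\label{c:lc}
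$F_0$ and $F_1$ have log-concave densities on $\R^d$.
\end{condition}

\begin{condition}[Overlap]\label{c:overlap}
The mean $\mu_1$ lies in the interior of the support of $F_0$, and $\mu_1\ne\mu_0$.
\end{condition}

For log-concave $F_0$, the first part of Condition~\ref{c:overlap} is Owen's \cite{owen}
requirement that $F_0$ surround the minority mean.

\begin{lemma}[Existence]\label{l:exist}
Let $F_0$ have a log-concave density, let $F_1$ have either a log-concave density or finite
support, and let $\mu_1$ lie in the interior of the support of $F_0$. For each
$\lambda\in[0,1)$, equation (\ref{limit}) has a unique solution $\beta(\lambda)$. The solution
is continuous in $\lambda$, and it is nonzero if $\mu_0\ne\mu_1$.
\end{lemma}

\begin{definition}
A \emph{limiting classifier} with exponent $\lambda\in[0,1)$ is a set
$\{x:\beta(\lambda)^\top x\ge t\}$, $t\in[-\infty,\infty]$. Let $m(\lambda)$ be the common value
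of the two sides of (\ref{limit}) at $\beta(\lambda)$, and set
\[
H(\lambda)=\{x:\beta(\lambda)^\top x\ge\beta(\lambda)^\top m(\lambda)\}.
\]
\end{definition}

Equation (\ref{limit}) tilts the two classes toward each other until their means meet at
$m(\lambda)$, and $H(\lambda)$ draws the boundary through the meeting point. Note that
$m(0)=\mu_1$.

\section{A Lower Bound on Error Rates}
\label{s:main}

\subsection{The ROC Curve}

We can now state our main result.

\begin{theorem}\label{t:main}
Suppose Conditions \ref{c:lc}--\ref{c:overlap} hold, and let $H$ be any linear classifier.
\begin{itemize}
\item[(i)] For every $\lambda\in[0,1)$,
\begin{align*}
\FP(H)&\ge e^{-1}\,\FP(H(\lambda))&&\text{if } m(\lambda)\in H,\\
\FN(H)&\ge e^{-1}\,\FN(H(\lambda))&&\text{if } m(\lambda)\notin\operatorname{int}H.
\end{align*}
In particular, at least one of the two inequalities holds.
\item[(ii)] If $\FP(H)\le a$ and $\FN(H)\le b$, with $b>0$, then some limiting classifier $H'$
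satisfies
\[
\FP(H')\le ea\qquad\text{and}\qquad\FN(H')\le eb.
\]
If $a,b<1/e$, we may take $H'=H(\lambda)$ for some $\lambda\in[0,1)$.
\end{itemize}
\end{theorem}

Part (i) turns each fitted classifier into a certificate. If $\lambda$ is chosen so that
$\FP(H(\lambda))=a$, then every linear classifier with false positive rate below $a/e$ has false
negative rate at least $\FN(H(\lambda))/e$. Part (ii) implies that, for any positive costs on the
two kinds of error, the infimum of the expected cost over limiting classifiers is at most $e$
times the infimum over all linear classifiers.

The theorem rests on the following extension of Gr\"unbaum's inequality.

\begin{proposition}\label{p:grun}
Let $F$ have a log-concave density on $\R^d$, and let $\beta\ne0$. Let $\phi:\R\to(0,\infty)$ be
nondecreasing and log-concave, with $\int\phi(\beta^\top x)\,dF(x)<\infty$, and set
\[
m=\frac{\int x\,\phi(\beta^\top x)\,dF(x)}{\int\phi(\beta^\top x)\,dF(x)}.
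\]
Then every closed half-space $H$ containing $m$ satisfies
\begin{equation}\label{grun}
F(H)\ge e^{-1}F(\{x:\beta^\top x\ge\beta^\top m\}).
\end{equation}
\end{proposition}

Both sides of (\ref{grun}) may be arbitrarily small. For exponential $\phi$, the inequality
becomes false if the probability on the right is replaced by its Chernoff bound. The standard
exponential distribution, for example, has tail $e^{-t}$ and Chernoff bound $te^{1-t}$ for
$t>1$. The exponential loss can thus misjudge the error rates by an unbounded factor while still
selecting a direction that is within a bounded factor of the best.

\subsection{The Area Under the Curve}

For $\gamma\ne0$, let $\AUC(\gamma)=\PR(\gamma^\top X_1>\gamma^\top X_0)$, where $X_0\sim F_0$ and
$X_1\sim F_1$ are independent. Glasserman and Li \cite[Section 5.4]{gl} observe that $\beta(1/2)$
maximizes a lower bound on the AUC obtained from Markov's inequality. Proposition~\ref{p:grun}
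gives a statement about the AUC itself.

\begin{corollary}\label{c:auc}
Under Conditions \ref{c:lc}--\ref{c:overlap}, every $\gamma\ne0$ satisfies
\[
1-\AUC(\beta(1/2))\le e\,(1-\AUC(\gamma)).
\]
The statement fails if $e$ is replaced by a constant smaller than $e-1$.
\end{corollary}

\subsection{Finite Imbalance}

Because Proposition~\ref{p:grun} is not restricted to exponential weights, it also applies before
the limit is taken. With $\eta=\alpha+\beta^\top X$, the first-order conditions for (\ref{loss})
imply
\begin{equation}\label{foc}
\frac{\E_0[e^{\eta}w(\eta)X]}{\E_0[e^{\eta}w(\eta)]}=\frac{\E_1[w(\eta)X]}{\E_1[w(\eta)]}.
\end{equation}

\begin{corollary}\label{c:finite}
Suppose Conditions \ref{c:lc}--\ref{c:overlap} hold.
\begin{itemize}
\item[(i)] Let $w$ be a log-concave weight function. Suppose $(\alpha,\beta)$, $\beta\ne0$,
satisfies (\ref{foc}) with finite expectations and common value $m$. Then
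Theorem~\ref{t:main}(i) holds with $m$ and $\{x:\beta^\top x\ge\beta^\top m\}$ in place of
$m(\lambda)$ and $H(\lambda)$.
\item[(ii)] Suppose $F_0$ and $F_1$ have the same support, and some linear classifier has error
rates $(a,b)$. Then for some $\pi_1\in(0,1)$ and some threshold, logistic regression has error
rates at most $(ea,eb)$.
\end{itemize}
\end{corollary}

Varying the exponent under infinite imbalance and varying the class weights in logistic
regression therefore carry the same guarantee.

\section{Sharpness}
\label{s:sharp}

\subsection{The Constant}

One might hope to do better than Theorem~\ref{t:main}(ii) by rebalancing the classes or by using
a loss of a different form. The next result rules out both.

\begin{theorem}\label{t:sharp}
For every $\epsilon>0$ there are distributions $F_0$, $F_1$ on $\R^2$, with the same support and
satisfying Conditions \ref{c:lc}--\ref{c:overlap}, such that
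\begin{itemize}
\item[(i)] some linear classifier has $\FP\le e^{-1}+\epsilon$ and $\FN\le\epsilon$;
\item[(ii)] every limiting classifier has $\FP+\FN\ge1-\epsilon$. So does every classifier
obtained by thresholding a minimizer of (\ref{loss}) with finite loss, for any $\pi_1\in(0,1)$,
any concave $U$, and any strictly convex $V$.
\end{itemize}
The same holds, for another pair of distributions, with $\FP$ and $\FN$ interchanged in (i).
\end{theorem}

A guarantee of error rates $(Ka,K'b)$ would require
$K(e^{-1}+\epsilon)+K'\epsilon\ge1-\epsilon$ for every $\epsilon$, and hence $K\ge e$. By the last
sentence of the theorem, it would also require $K'\ge e$. Neither factor in
Theorem~\ref{t:main}(ii) or Corollary~\ref{c:finite}(ii) can be lowered, however much the other
is raised.

The example has sensitivity near one and a false positive rate near $1/e$. For limiting
classifiers, at least half of the factor persists when both error rates are small.

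\begin{proposition}\label{p:small}
For every $a\in(0,1/e)$ and $\epsilon>0$ there are distributions on $\R^2$ satisfying Conditions
\ref{c:lc}--\ref{c:overlap} for which some linear classifier has $\FP\le a+\epsilon$ and $\FN=0$,
while every limiting classifier with $\FN<1$ has $\FP\ge ea/2-\epsilon$.
\end{proposition}

\subsection{The Range of Exponents}

Theorem~\ref{t:main}(ii) lets the exponent depend on the operating point. No interval of
exponents can be dispensed with, even for Gaussian classes.

\begin{proposition}\label{p:all}
Suppose $\Lambda\subset[0,1)$ is not dense in $[0,1]$, and let $K<\infty$. There are Gaussian
distributions $F_0$, $F_1$ on $\R^2$ and a linear classifier with positive error rates $(a,b)$
such that no limiting classifier with exponent in $\Lambda$ has $\FP\le Ka$ and $\FN\le Kb$.
\end{proposition}

In particular, no constant holds for any fixed finite grid of exponents. Nor does one hold for
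logistic regression under infinite imbalance, which corresponds to $\Lambda=\{0\}$. The additional
limits found in \cite{gl} are needed for the guarantee.

\subsection{Log-Concavity}

A standard relaxation of log-concavity asks that $f^{-\kappa}$ be convex, for some $\kappa>0$. The
requirement tightens as $\kappa$ decreases, and a density satisfies it for all $\kappa>0$ exactly
when it is log-concave. At every fixed $\kappa$, the limiting family can be little better than
guessing.

\begin{proposition}\label{p:kappa}
For every $\kappa>0$ and $\epsilon\in(0,1)$ there is a distribution $F_0$ on a bounded rectangle,
with density $f_0$ such that $f_0^{-\kappa}$ is convex, and there is a translate $F_1$ of $F_0$
satisfying Condition~\ref{c:overlap}, with the following property. Some linear classifier has
$\FP\le\epsilon$ and $\FN\le\epsilon$, while every limiting classifier has
$\FP+\FN\ge1-\epsilon$.
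\end{proposition}

\section{A Fixed Minority Sample}
\label{s:sample}

In the regime of \cite{owen,gl}, the majority distribution is effectively known but only $n$
minority observations $x_1,\dots,x_n$ are available. Let $\hat\beta(\lambda)$, $\hat m(\lambda)$,
and $\hat H(\lambda)$ be defined as in Section~\ref{s:setup}, using their empirical distribution
$\hat F_1$ in place of $F_1$. We continue to measure error rates under $F_0$ and $F_1$.

The empirical distribution is not log-concave, and the weights $e^{-\lambda\beta^\top x_i}$ may be
dominated by a few observations, so we cannot count on $\hat\beta(\lambda)$ being close to
$\beta(\lambda)$. The next result does not need it to be.

\begin{theorem}\label{t:sample}
Suppose Condition~\ref{c:lc} holds and the support of $F_1$ is contained in that of $F_0$. Let
$x_1,\dots,x_n$ be independent draws from $F_1$, let $\delta\in(0,1/3)$, and set
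\[
\epsilon_n=\frac{4}{n}\left[(d+1)\log(2n+1)+\log(4/\delta)\right].
\]
Suppose some linear classifier has $\FP\le a$ and $\FN\le b$. Then with probability at least
$1-3\delta$ there are $\lambda\in[0,1)$ and $t\in[-\infty,\infty]$ for which
$H'=\{x:\hat\beta(\lambda)^\top x\ge t\}$ satisfies
\[
\FP(H')\le ea\qquad\text{and}\qquad\FN(H')\le\max\{52\,b/\delta,\ 16\,\epsilon_n\}.
\]
\end{theorem}

At a fixed confidence level, on the order of $(d/b)\log(d/b)$ minority observations therefore
suffice for a constant factor in both rates. Up to the logarithm, this is the usual sample size
for direct minimization of the number of errors. We do not claim that the factor $52/\delta$ is
optimal.

\section{Concluding Remarks}

For log-concave classes, the infinite-imbalance limits come within a factor of $e$ of every
linear classifier in both error rates, and $e$ is the best constant available from any strictly
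convex loss. This supports the advice in \cite{gl} to choose the exponent according to the region
of the ROC curve that matters. It also qualifies that advice: the exponent should be tuned over
the whole interval, and a feature with a polynomially decaying density can defeat every exponent.

Our constant is sharp as a bound over the whole ROC curve. We have not determined two finer
constants. The best factor when both error rates are small lies between $e/2$ and $e$, and the
best factor in Proposition~\ref{p:grun} and in Corollary~\ref{c:auc} lies between $e-1$ and $e$.

\appendix

\section{Proofs for Section~\ref{s:setup}}

We use three standard facts throughout. First, the image of a log-concave density under a
surjective linear map is log-concave, and a log-concave density on $\R$ has log-concave
distribution and survival functions (Pr\'ekopa \cite{prekopa}). Second, a log-concave function
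with finite positive integral is bounded by $Ae^{-c\|x\|}$ for some $A,c>0$
\cite[Lemma 2.2.1]{bgvv}. Third, a closed half-space containing the mean of a log-concave density
has probability at least $1/e$ (Gr\"unbaum's inequality, \cite[Lemma 2.2.6]{bgvv}).

\begin{proof}[Proof of Lemma~\ref{l:exist}]
The set on which $\psi_i$ is finite is open. For a log-concave density $f_i$, this follows by
applying the second fact to $e^{\theta^\top x}f_i(x)$. On that set $\psi_i$ is smooth, with
$\nabla^2\psi_0$ positive definite and $\nabla^2\psi_1$ positive semidefinite. By Fatou's lemma,
$\psi_i$ is lower semicontinuous on $\R^d$. Define
\[
J_\lambda(\beta)=\frac{\psi_0((1-\lambda)\beta)}{1-\lambda}+\frac{\psi_1(-\lambda\beta)}{\lambda},
\]
reading the last term as $-\beta^\top\mu_1$ when $\lambda=0$. Then (\ref{limit}) says
$\nabla J_\lambda(\beta)=0$.

The density of $F_0$ is bounded away from zero near $\mu_1$. With $\theta=(1-\lambda)\beta$, this
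and Jensen's inequality for $\psi_1$ give constants $c_1,c_2>0$ such that
\begin{equation}\label{coercive}
(1-\lambda)J_\lambda(\beta)\ge\psi_0(\theta)-\theta^\top\mu_1\ge c_1\|\theta\|-c_2.
\end{equation}
Hence $J_\lambda$ attains its minimum. It is smooth and strictly convex on its open domain, so the
minimizer is the unique solution of (\ref{limit}). Continuity in $\lambda$ follows from uniqueness
and the implicit function theorem, the Jacobian in $\beta$ being the positive definite matrix
$(1-\lambda)\nabla^2\psi_0+\lambda\nabla^2\psi_1$. Finally, $\beta=0$ solves (\ref{limit}) only if
$\mu_0=\mu_1$.
\end{proof}

We will also need the behavior of the family near $\lambda=1$.

\begin{lemma}\label{l:end}
In the setting of Lemma~\ref{l:exist}, there is a sequence $\lambda_k\to1$ such that either
$m(\lambda_k)\to\mu_0$, or there is a hyperplane $\Pi$ with
$\limsup_kF_1(H(\lambda_k)^c)\le F_1(\Pi)$.
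\end{lemma}

\begin{proof}
Since $J_\lambda(\beta(\lambda))\le J_\lambda(0)=0$, (\ref{coercive}) places
$(1-\lambda)\beta(\lambda)$ in the compact set $\{\theta:\psi_0(\theta)\le\theta^\top\mu_1\}$.
Choose $\lambda_k\to1$ so that $\theta_k=(1-\lambda_k)\beta(\lambda_k)$ converges to a point
$\theta$ of this set. Then $m(\lambda_k)=\nabla\psi_0(\theta_k)$ converges to
$m=\nabla\psi_0(\theta)$. If $\theta=0$, then $m=\mu_0$.

Suppose $\theta\ne0$. Convexity of $\psi_1$ gives
$0=\psi_1(0)\ge\psi_1(-\lambda\beta(\lambda))+\lambda\beta(\lambda)^\top m(\lambda)$, so
\[
\int\exp\left(-\frac{\lambda_k}{1-\lambda_k}\,\theta_k^\top(x-m(\lambda_k))\right)dF_1(x)\le1.
\]
The integrand tends to infinity wherever $\theta^\top(x-m)<0$, so that set is $F_1$-null by
Fatou's lemma. Each $x$ with $\theta^\top(x-m)>0$ belongs to $H(\lambda_k)$ for all large $k$. The
claim follows with $\Pi=\{x:\theta^\top(x-m)=0\}$.
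\end{proof}

\section{Proofs for Section~\ref{s:main}}

\subsection{A Change-of-Measure Inequality}

For an integrable random variable $Z$, let $q_Z(v)=\inf\{z:\PR(Z>z)\le v\}$ be its upper quantile
function. Given $p\in(0,1)$, define
\[
A_Z(v)=\frac pv\int_0^vq_Z(u)\,du+\frac{1-p}{1-v}\int_v^1q_Z(u)\,du,\qquad0<v\le p.
\]
This is the mean of $Z$ after its top fraction $v$ has been reweighted to have mass $p$. In
particular, $A_Z(p)=\E[Z]$. In the following lemma, $L$ plays the role of a log likelihood ratio.
The distributions of $T$ and $L$ need not be log-concave.

\begin{lemma}\label{l:key}
Let $\rho:\R\to[0,\infty)$ be log-concave and integrable. Let $T$ and $L$ be integrable random
variables such that $\E[T]\ge0$ and
\begin{equation}\label{dom}
\E[e^{-L}\1\{T\in B\}]\le\int_B\rho(t)\,dt\qquad\text{for all Borel sets }B.
\end{equation}
Then, for every $p\in(0,1)$,
\[
\int_0^\infty\rho(t)\,dt\ge\frac1e\int_0^pe^{-A_L(v)}\,dv.
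\]
\end{lemma}

Taking $L=0$, taking $\rho$ to be the density of $T$, and letting $p\to1$ recovers Gr\"unbaum's
inequality.

\begin{proof}
By (\ref{dom}), $T$ has a density $f$, and $f(T)\,\E[e^{-L}\mid T]\le\rho(T)$ a.s. The conditional
Jensen inequality gives
\begin{equation}\label{pointwise}
\log\rho(T)\ge\log f(T)-\E[L\mid T]\quad\text{a.s.}
\end{equation}
As $\rho$ is bounded, (\ref{pointwise}) shows that the positive part of $\log f(T)$ is integrable.
The negative part is integrable because $-f(t)\log f(t)\le|t|f(t)+e^{-|t|}$.

Fix $v\in(0,p)$ and write $r=q_T(v)$, so that $\PR(T>r)=v$. Set
\[
k=\frac pv\1\{T>r\}+\frac{1-p}{1-v}\1\{T\le r\}.
\]
Then $\E[k]=1$ and $\E[kT]=A_T(v)$. We bound the height of $\rho$ at $A_T(v)$ and the speed at
which $A_T(v)$ moves. The density $f$ will cancel from the product.

\emph{Step 1: height.} Since $v<p$, the variable $k$ is a constant plus a positive multiple of the
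indicator of an event of probability $v$. On any such event the integral of $L$ is at most
$\int_0^vq_L(u)\,du$. Thus $\E[kL]\le A_L(v)$. Using the concavity of $\log\rho$, then
(\ref{pointwise}) and the fact that $k$ is a function of $T$, we get
\begin{equation}\label{height}
\log\rho(A_T(v))\ge\E[k\log\rho(T)]\ge\E[k\log f(T)]-A_L(v).
\end{equation}

\emph{Step 2: speed.} The function $A_T$ is locally absolutely continuous on $(0,p]$.
Differentiating its definition gives, for almost every $v$,
\[
-A_T'(v)=p\,\frac{\E[T-r\mid T>r]}{v}+(1-p)\,\frac{\E[r-T\mid T\le r]}{1-v}.
\]
A nonnegative random variable with mean $c$ has differential entropy at most $1+\log c$, the
entropy of the exponential distribution. The conditional densities of $T$ on the two events are
$f/v$ and $f/(1-v)$, so
\begin{align*}
\frac{\E[T-r\mid T>r]}{v}&\ge\exp\bigl(-1-\E[\log f(T)\mid T>r]\bigr),\\
\frac{\E[r-T\mid T\le r]}{1-v}&\ge\exp\bigl(-1-\E[\log f(T)\mid T\le r]\bigr).
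\end{align*}
The arithmetic-geometric mean inequality with weights $p$ and $1-p$ now yields
\begin{equation}\label{speed}
-A_T'(v)\ge\exp\bigl(-1-\E[k\log f(T)]\bigr).
\end{equation}

\emph{Step 3.} By (\ref{height}) and (\ref{speed}),
$\rho(A_T(v))(-A_T'(v))\ge e^{-1}e^{-A_L(v)}$ for almost every $v\in(0,p)$. As $A_T$ is decreasing
and $A_T(p)=\E[T]\ge0$, the substitution $t=A_T(v)$ gives
\[
\int_0^\infty\rho(t)\,dt\ge\int_0^p\rho(A_T(v))(-A_T'(v))\,dv\ge\frac1e\int_0^pe^{-A_L(v)}\,dv.
\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:grun}}

\begin{proof}
Let $G$ be the probability distribution proportional to $\phi(\beta^\top x)\,dF(x)$. It has a
log-concave density and mean $m$. Let $X$ have distribution $G$, write
$H=\{x:\gamma^\top x\ge c\}$, and set
\[
S=\beta^\top(X-m),\qquad T=\gamma^\top X-c,\qquad L=\log\frac{dG}{dF}(X).
\]
Then $\E[S]=0$, $\E[T]\ge0$, and $L=g(S)$ for a concave nondecreasing function $g$. The variable $L$
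is integrable, since it is bounded above by an affine function of $S$ and $\E[e^{-L}]=1$. Let $\rho$
be the density of $\gamma^\top x-c$ under $F$. It is log-concave, and (\ref{dom}) holds with
equality. We apply Lemma~\ref{l:key} with $p=\PR(S\ge0)\in(0,1)$.

For $z$ in the interior of the support of $S$, define
\begin{align*}
D(z)&=p\,\E[S-z\mid S>z]-(1-p)\,\E[z-S\mid S\le z]\\
&=p\int_0^\infty\frac{\PR(S>z+y)}{\PR(S>z)}\,dy-(1-p)\int_0^\infty\frac{\PR(S\le z-y)}{\PR(S\le z)}\,dy.
\end{align*}
The survival and distribution functions of $S$ are log-concave, so the first integrand is
nonincreasing in $z$ and the second is nondecreasing. Hence $D$ is nonincreasing. Our choice of $p$
makes $D(0)=\E[S]=0$.

For $v<p$ we have $q_S(v)\ge0$, and therefore $A_S(v)=q_S(v)+D(q_S(v))\le q_S(v)$. Also,
$q_L=g\circ q_S$ almost everywhere. Jensen's inequality and the monotonicity of $g$ give
\[
A_L(v)\le g(A_S(v))\le g(q_S(v)).
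\]
By Lemma~\ref{l:key},
\[
F(H)\ge\frac1e\int_0^pe^{-g(q_S(v))}\,dv=\frac1e\,\E[e^{-L}\1\{S\ge0\}]
=\frac1e\,F(\{x:\beta^\top x\ge\beta^\top m\}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
Part (i) is immediate if $H$ is empty or all of $\R^d$, so let $H$ be a half-space. If
$m(\lambda)\in H$, apply Proposition~\ref{p:grun} to $F_0$, with the vector $\beta(\lambda)$ and
$\phi(s)=e^{(1-\lambda)s}$. If $m(\lambda)\notin\operatorname{int}H$, apply it to $F_1$, with the
vector $-\beta(\lambda)$, the function $\phi(s)=e^{\lambda s}$, and the closure of $H^c$. In both
cases the reweighted mean is $m(\lambda)$, by (\ref{limit}). Since hyperplanes are null sets, this
gives the two inequalities.

For (ii), take $H'=\R^d$ if $a\ge1/e$, and take $H'=\emptyset$ if $b\ge1/e$. Otherwise $H$ is a
half-space, and Gr\"unbaum's inequality shows that $\mu_0\notin H$ and
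$m(0)=\mu_1\in\operatorname{int}H$. If $m(\lambda)$ lies on the boundary of $H$ for some $\lambda$,
then both inequalities in (i) hold, and $H(\lambda)$ has the required error rates. If not,
continuity keeps $m(\lambda)$ in $H$ for all $\lambda$, so $\FP(H(\lambda))\le ea$ for all
$\lambda$. Because $H$ is closed, $m(\lambda)$ cannot approach $\mu_0$. Lemma~\ref{l:end} then gives
$\FN(H(\lambda_k))\to0$, and $H(\lambda_k)$ has the required error rates for large $k$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{c:auc}]
Let $F$ be the distribution of $X_0-X_1$, which has a log-concave density, and let
$\beta=\beta(1/2)$. Reweighting $F$ by $e^{\beta^\top x/2}$ produces the mean
$\nabla\psi_0(\beta/2)-\nabla\psi_1(-\beta/2)=0$. Since $1-\AUC(\gamma)=F(\{x:\gamma^\top x\ge0\})$,
the inequality is (\ref{grun}).

For the second claim, take $d=1$. Let $1-X_0$ be standard exponential, and let $X_1$ be uniform on
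$[0,\epsilon]$. Then $\mu_1>\mu_0$, so $\beta(1/2)>0$. As $\epsilon\to0$, we have
$1-\AUC(1)\to1-1/e$ and $1-\AUC(-1)\to1/e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:finite}]
For (i), argue as in Theorem~\ref{t:main}(i). For $F_0$ use the vector $\beta$ and
$\phi(s)=e^{\alpha+s}w(\alpha+s)$; for $F_1$ use $-\beta$ and $\phi(s)=w(\alpha-s)$. Both functions
are nondecreasing and log-concave.

For (ii), let $f_0$ and $f_1$ be the densities. The logistic loss is at least
\[
\min\{\pi_0,\pi_1\}\int|\alpha+\beta^\top x|\min\{f_0(x),f_1(x)\}\,dx,
\]
which is a norm in $(\alpha,\beta)$. The loss is also smooth, with a positive definite Hessian. It
therefore has a unique minimizer, which is continuous in $\pi_1$ and satisfies (\ref{foc}). The
common value $m$ is continuous in $\pi_1$ as well, and $\beta\ne0$ because $\mu_0\ne\mu_1$.

The first-order condition in $\alpha$ reads $\pi_0\E_0[1-w(\eta)]=\pi_1\E_1[w(\eta)]$. As
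$\pi_1\to0$, it forces $w(\eta)\to1$ in $F_0$-probability. Log-concave densities with the same
support have the same null sets, so the convergence also holds in $F_1$-probability. By dominated
convergence on the right side of (\ref{foc}), $m\to\mu_1$. Symmetrically, $m\to\mu_0$ as
$\pi_1\to1$.

Let $H$ have error rates $(a,b)$. As before, we may assume $a,b<1/e$, so that the boundary of $H$
strictly separates $\mu_0$ from $\mu_1$. Then $m$ lies on this boundary for some $\pi_1$, and (i)
gives both bounds.
\end{proof}

\section{Proofs for Section~\ref{s:sharp}}

In these examples we write $X=(Y,Z)$. The two coordinates are independent within each class, so
(\ref{limit}) separates into one equation per coordinate.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
For integers $j,k\ge1$, let
\[
F_0:\ Y\sim\mathrm{Beta}(1,k),\ Z\sim N(0,1);\qquad
F_1:\ Y\sim\mathrm{Beta}(j,jk),\ Z\sim N(\epsilon,1).
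\]
Both distributions have support $[0,1]\times\R$, and Conditions \ref{c:lc}--\ref{c:overlap} hold. In
both classes $Y$ has mean $\bar y=1/(k+1)$.

We have $F_0(Y\ge c)=(1-c)^k$, and $(1-\bar y)^k\to1/e$ as $k\to\infty$. Choose $k$, and then
$c\in(0,\bar y)$, so that $(1-c)^k\le e^{-1}+\epsilon$. The variance of $Y$ under $F_1$ tends to zero
as $j\to\infty$, so we may choose $j$ with $F_1(Y<c)\le\epsilon$. The classifier $\{Y\ge c\}$ proves
(i).

Equation (\ref{limit}) is solved by $\beta(\lambda)=(0,\epsilon)$ for every $\lambda$. For
(\ref{loss}), suppose $\beta_1\ne0$ and the loss is finite. Jensen's inequality conditional on $Z$,
which is strict for the term involving $V$, gives
\[
C(\alpha,(\beta_1,\beta_2))>C(\alpha+\beta_1\bar y,(0,\beta_2)).
\]
Every classifier in (ii) therefore depends on $Z$ alone. For such a classifier,
$1-\FP-\FN=F_1(H)-F_0(H)$ is at most the total variation distance between $N(0,1)$ and
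$N(\epsilon,1)$, which is less than $\epsilon$. For the last claim, exchange $F_0$ and $F_1$ and use
the classifier $\{Y\le c\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:small}]
Let $r=ea\in(0,1)$. Under $F_0$, let $Y$ and $Z$ be exponential with rates $2-r$ and $r$. Let $F_1$
be uniform on the disc of radius $s$ centered at $(1,1)$; we will let $s\to0$.

The half-plane $\{(2-r)Y\ge1+(1-r)Z\}$ has $(1,1)$ on its boundary, and its $F_0$-probability is
$\E_0[e^{-1-(1-r)Z}]=r/e=a$. Translating it by a distance $s$ gives a classifier with $\FN=0$ and
$\FP\to a$.

For every $\lambda$, the point $m(\lambda)=(m_1,m_2)$ is a weighted mean of $F_1$ and so lies in the
disc. Inverting $\nabla\psi_0$ gives
\[
(1-\lambda)\beta(\lambda)=(2-r-1/m_1,\ r-1/m_2)\to(1-r)(1,-1),
\]
uniformly in $\lambda$. A classifier with $\FN<1$ contains a point of the disc. Uniformly over
limiting classifiers with $\FN<1$, we therefore have $\FP\ge F_0(Y\ge Z)-o(1)$. Finally,
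$F_0(Y\ge Z)=r/2=ea/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:all}]
The argument uses the description of Gaussian error rates in \cite{ab}. Choose $\lambda_0\in(0,1)$
outside the closure of $\Lambda$. Let $F_0=N(0,I)$ and $F_1=N(s\mu,\Sigma)$, with $\mu=(1,1)$,
$\Sigma=\mathrm{diag}(1,2)$, and $s>0$. Then $\beta(\lambda)=s\gamma_\lambda$, where
$\gamma_\lambda=(1,1/(1+\lambda))$. Write $\|\gamma\|_\Sigma^2=\gamma^\top\Sigma\gamma$, and let
$\bar\Phi$ be the standard normal survival function. The error rates of $H(\lambda_0)$ are
$a=\bar\Phi(sz_0)$ and $b=\bar\Phi(sz_1)$, with
\[
z_0=(1-\lambda_0)\|\gamma_{\lambda_0}\|,\qquad z_1=\lambda_0\|\gamma_{\lambda_0}\|_\Sigma.
\]
A limiting classifier with exponent $\lambda$ and a finite threshold has error rates
$\bar\Phi(sy_0)$ and $\bar\Phi(sy_1)$, where
$y_0\|\gamma_\lambda\|+y_1\|\gamma_\lambda\|_\Sigma=\gamma_\lambda^\top\mu$.

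Now $\mu=(1-\lambda_0)\gamma_{\lambda_0}+\lambda_0\Sigma\gamma_{\lambda_0}$, and $\gamma_\lambda$ is
not parallel to $\gamma_{\lambda_0}$ when $\lambda\ne\lambda_0$. By the Cauchy--Schwarz inequality
and compactness of the closure of $\Lambda$, there is a $c\in(0,1)$, not depending on $s$, such that
\[
\gamma_\lambda^\top\mu\le c\,(z_0\|\gamma_\lambda\|+z_1\|\gamma_\lambda\|_\Sigma),\qquad\lambda\in\Lambda.
\]
Hence $y_i\le cz_i$ for at least one $i$. The corresponding error rate exceeds that of
$H(\lambda_0)$ by a factor of at least $\bar\Phi(csz_i)/\bar\Phi(sz_i)$, which tends to infinity with
$s$. With an infinite threshold one error rate equals one, whereas $a,b\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:kappa}]
Let $\nu=\max\{2,1/\kappa\}$. Under $F_0$, let $Y$ have density proportional to $(1+|y|)^{-\nu}$ on
$[-R,R]$, and let $Z$ be uniform on $[-1,1]$. Then $f_0^{-\kappa}$ is convex. Let $F_1$ be the
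translate of $F_0$ by $(M,\epsilon)$, where $M=1/\epsilon$ and $R>M$. Both error rates of
$\{Y\ge M/2\}$ are at most $\frac12(1+M/2)^{1-\nu}\le\epsilon$, for every $R$.

Let $\chi_1$ and $\chi_2$ be the cumulant generating functions of $Y$ and $Z$ under $F_0$. They are
even, so (\ref{limit}) becomes
\[
\chi_1'((1-\lambda)\beta_1)+\chi_1'(\lambda\beta_1)=M,\qquad
\chi_2'((1-\lambda)\beta_2)+\chi_2'(\lambda\beta_2)=\epsilon.
\]
Each equation has a unique solution, and it is positive. Since $\chi_2''\le1$, we have
$\beta_2\ge\epsilon$. The first equation gives $\chi_1'(\beta_1/2)\le M$. For each fixed $\theta>0$,
$\chi_1'(\theta)\to\infty$ as $R\to\infty$, so $\zeta=\beta_1/\beta_2\to0$ uniformly in $\lambda$.

The score $\zeta Y+Z$ has a density bounded by $1/2$ under $F_0$, and under $F_1$ its distribution is
shifted by $\zeta M+\epsilon$. At every threshold, then, $1-\FP-\FN\le(\zeta M+\epsilon)/2$. This is at
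most $\epsilon$ for all $\lambda$ once $R$ is large.
\end{proof}

\section{Proof of Theorem~\ref{t:sample}}

Let $H$ be the given classifier. If $a\ge1/e$ we take $H'=\R^d$, and if $52b/\delta\ge1$ we take
$H'=\emptyset$. We therefore assume that neither holds. Then $H=\{x:\tau(x)\le0\}$ for a nonconstant
affine function $\tau$, and $\mu_0\notin H$. Let $\rho$ be the density of $\tau(X)$ under $F_1$, and
let $\bar\rho(t)=\int_t^\infty\rho$, so that $\bar\rho(0)\le b$. Label the sample so that
$\tau(x_1)\ge\dots\ge\tau(x_n)$.

We use two classical results. Daniels \cite{daniels} showed that the order statistics of $n$
independent uniform variables on $[0,1]$ satisfy $u_{(i)}\ge\delta i/n$ for all $i$ with probability
$1-\delta$. Thus, with that probability,
\begin{equation}\label{daniels}
\bar\rho(\tau(x_i))\ge\delta i/n,\qquad i=1,\dots,n.
\end{equation}
Second, half-spaces pick out at most $(2n+1)^{d+1}$ subsets of any $2n$ points. The two relative
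deviation bounds in Boucheron, Bousquet, and Lugosi \cite[Theorem 5.1]{bbl} then show that, with
probability at least $1-2\delta$, every open or closed half-space $B$ satisfies
\[
|F_1(B)-\hat F_1(B)|\le\sqrt{\epsilon_n\max\{F_1(B),\hat F_1(B)\}}.
\]
In particular,
\begin{equation}\label{vc}
\tfrac34F_1(B)\le\hat F_1(B)\le\tfrac43F_1(B)\qquad\text{whenever }F_1(B)\ge16\epsilon_n.
\end{equation}
We work on the event that (\ref{daniels}) and (\ref{vc}) hold. Discarding a null set, we may also
assume that the sample lies in the interior of the support of $F_0$ and that no hyperplane contains
more than $d$ sample points. That interior is convex, so Lemmas~\ref{l:exist} and~\ref{l:end} apply
to $\hat F_1$.

For $\theta\in\R^d$, let $X$ equal $x_i$ with probability proportional to $e^{\theta^\top x_i}$. In the
next two lemmas, expectations refer to this distribution, with the sample held fixed. Set $m=\E[X]$,
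$S=\theta^\top(X-m)$, and $M=\E[S_+]=\E[(-S)_+]$. The log likelihood ratio with respect to $\hat F_1$ is
$L=S+I$, for a constant $I$.

\begin{lemma}[Step 1]\label{l:step1}
If $\tau(m)\ge0$, then $e^{-I}/(1+M)\le4eb/\delta$.
\end{lemma}

\begin{proof}
The intervals $B_i=\{t:\delta(i-1)/n<\bar\rho(t)<\delta i/n\}$ are disjoint, and $\rho$ gives each of them
mass $\delta/n$. By (\ref{daniels}), every point of $B_i$ exceeds $\tau(x_i)$. Given $X=x_i$, draw $T$ from
the density $(n/\delta)\rho\1_{B_i}$. Then $T$ is integrable, $\E[T]\ge\E[\tau(X)]=\tau(m)\ge0$, and
\[
\E[e^{-L}\1\{T\in B\}]=\sum_{i=1}^n\frac1n\cdot\frac n\delta\int_{B\cap B_i}\rho\le\int_B\frac\rho\delta.
\]
Apply Lemma~\ref{l:key} to $\rho/\delta$, with $p=1/2$. For $v<1/2$, put $y=(1-2v)/(2v)$. Since $\E[S]=0$,
\[
A_L(v)=I+\frac{1-2v}{2v(1-v)}\int_0^vq_S(u)\,du\le I+2My.
\]
Changing variables from $v$ to $y$ and using $(1+y)^{-2}\ge e^{-2y}$, we get
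\[
\frac b\delta\ge\frac{e^{-I}}e\int_0^\infty\frac{e^{-2My}}{2(1+y)^2}\,dy\ge\frac{e^{-I}}{4e(1+M)}.\qedhere
\]
\end{proof}

\begin{lemma}[Step 2]\label{l:step2}
Let $\theta\ne0$ and $Q(s)=F_1(\{x:\theta^\top(x-m)\ge s\})$. If $Q(0)\ge16\epsilon_n$, then
$Q(0)\le2(4/3)^3e^{-I}/(1+M)$.
\end{lemma}

\begin{proof}
Define $\hat Q$ in the same way from $\hat F_1$, and set
\[
h(s)=e^{I-s}Q(-s),\qquad\hat h(s)=e^{I-s}\hat Q(-s)=\E[e^{-(s+S)}\1\{s+S\ge0\}].
\]
The function $\hat h$ is the density of $W-S$, where $W$ is a standard exponential variable independent
of $S$. Therefore
\[
\int_0^\infty\hat h(s)\,ds\le1,\qquad
\int_0^\infty s\hat h(s)\,ds=\E[(W-S)_+]\ge\max\{1,M\}\ge\frac{1+M}2.
\]
For $s\ge0$ we have $Q(-s)\ge16\epsilon_n$, so (\ref{vc}) gives
$\frac34\hat h(s)\le h(s)\le\frac43\hat h(s)$.

The function $h$ is log-concave. Choose $c>0$ so that $h(0)e^{-cs}$ has the same integral as $h$ over
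$[0,\infty)$. By log-concavity, $h(s)-h(0)e^{-cs}$ is nonnegative up to some point and nonpositive after
it. Hence $\int_0^\infty sh(s)\,ds\le h(0)/c^2$, or equivalently
\[
h(0)\int_0^\infty sh(s)\,ds\le\left(\int_0^\infty h(s)\,ds\right)^2.
\]
Substituting the preceding bounds gives $e^IQ(0)\cdot\frac34\cdot\frac{1+M}2\le(4/3)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sample}]
The point $\hat m(0)$ is the sample mean. If $\tau(\hat m(0))\ge0$, then Lemma~\ref{l:step1} with
$\theta=0$ gives $4eb/\delta\ge1$, contrary to $52b/\delta<1$. Thus
$\hat m(0)\in\operatorname{int}H$. In particular, $\hat m(0)\ne\mu_0$, so $\hat\beta(\lambda)\ne0$ for all
$\lambda$. Proposition~\ref{p:grun}, applied to $F_0$, gives $\FP(\hat H(\lambda))\le ea$ whenever
$\hat m(\lambda)\in H$.

Suppose $\hat m(\lambda)$ lies on the boundary of $H$ for some $\lambda$, necessarily positive. Take
$\theta=-\lambda\hat\beta(\lambda)$, so that $m=\hat m(\lambda)$ and $\FN(\hat H(\lambda))=Q(0)$. Either
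$Q(0)<16\epsilon_n$, or Lemmas~\ref{l:step1} and~\ref{l:step2} give
\[
Q(0)\le8e(4/3)^3\,b/\delta\le52\,b/\delta.
\]

Otherwise, continuity keeps $\hat m(\lambda)$ in $H$ for all $\lambda$, so it cannot approach $\mu_0$. By
Lemma~\ref{l:end}, and because $\hat F_1$ takes only finitely many values, some $\lambda$ satisfies
$\hat F_1(\hat H(\lambda)^c)\le d/n<12\epsilon_n$. Then (\ref{vc}) forces
$\FN(\hat H(\lambda))<16\epsilon_n$. In both cases we may take $H'=\hat H(\lambda)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab} T.~W. Anderson and R.~R. Bahadur (1962). Classification into two multivariate normal
distributions with different covariance matrices. \emph{Annals of Mathematical Statistics} 33,
420--431.

\bibitem{bendavid} S. Ben-David, D. Loker, N. Srebro, and K. Sridharan (2012). Minimizing the
misclassification error rate using a surrogate convex loss. arXiv:1206.6442.

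\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of
some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.

\bibitem{bc} S. Brazitikos and G. Chasapis (2024). Sharp estimates for the Cram\'er transform of
log-concave measures and geometric applications. arXiv:2405.07253.

\bibitem{bgvv} S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou (2014).
\emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society.

\bibitem{bp} S. Brazitikos and M. Pafis (2026). Many facets in random polytopes from product and
log-concave measures. arXiv:2608.26692.

\bibitem{daniels} H.~E. Daniels (1945). The statistical theory of the strength of bundles of threads.
I. \emph{Proceedings of the Royal Society of London A} 183, 405--435.

\bibitem{dktz} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis (2020). Non-convex SGD learns
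halfspaces with adversarial label noise. arXiv:2006.06742.

\bibitem{eguchi} S. Eguchi and J. Copas (2002). A class of logistic-type discriminant functions.
\emph{Biometrika} 89, 1--22.

\bibitem{gp} A. Giannopoulos and M. Pafis (2026). Wet-part doubling for log-concave probability
measures. arXiv:2611.29020.

\bibitem{gl} P. Glasserman and M. Li (2025). Linear classifiers under infinite imbalance.
\emph{Operations Research}, doi:10.1287/opre.2021.0376. Numbering follows arXiv:2106.05797.

\bibitem{grunbaum} B. Gr\"unbaum (1960). Partitions of mass-distributions and of convex bodies by
hyperplanes. \emph{Pacific Journal of Mathematics} 10, 1257--1261.

\bibitem{hsw} H. Huang, B.~A. Slomka, and E.~M. Werner (2019). Ulam floating bodies.
\emph{Journal of the London Mathematical Society} 100, 425--446.

\bibitem{owen} A.~B. Owen (2007). Infinitely imbalanced logistic regression. \emph{Journal of Machine
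Learning Research} 8, 761--773.

\bibitem{pafis} M. Pafis (2026). Cram\'er transform, half-space depth and threshold phenomena for
convex bodies. arXiv:2608.29972.

\bibitem{prekopa} A. Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta
Scientiarum Mathematicarum (Szeged)} 34, 335--343.

\end{thebibliography}

\end{document}
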